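# The Reset Complexity of Active Automata Learning with an Unknown Adaptive Distinguishing Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many resets a learner can save when the target system has an adaptive distinguishing sequence that the learner does not know. Suppose the target is a Mealy machine with $n$ states and $3\le k\le n$ inputs, and the learner may pose $n$ equivalence queries and apply $\ell$ symbols between two resets. Apart from the usual cost of counterexample analysis, the optimal worst-case number of resets is

$$\Theta\left(\frac{kn^2}{1+D/k}\right),\qquad D=\min\left\{\frac{\log \ell}{\log n},\ \frac{\log n}{\log\log n}\right\}.$$

With polynomially many symbols, the existence of the sequence therefore saves at most a constant factor. This holds even for three inputs, two outputs and a preset sequence of length at most $n^2$. With longer experiments, the quadratic bound of existing learners can be beaten. For a fixed input alphabet the optimum is then $\Theta(n^2\log\log n/\log n)$.

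# 1 Introduction

An active learner builds a model of a black-box system by applying inputs and by submitting hypotheses to a teacher. Much of its work consists of finding out which state a transition leads to. A discrimination tree answers this question through a series of experiments, and each of them costs a reset. An adaptive distinguishing sequence (ADS) answers it with one experiment.

Frohme's ADT algorithm [Fro19] exploits this difference. It computes ADSs for its hypothesis, validates them on the target and substitutes them for parts of its discrimination tree. On several benchmarks this saves many resets.

## 1.1 Statement of the Problem

The worst-case analysis of the ADT algorithm shows no saving. With counterexamples of length at most $m$, its bound is $\mathcal O(kn^2+n\log m)$ resets, even if every substitution succeeds [Fro19, Theorems 4–7].

In contrast, a learner that is *given* an ADS of the target needs at most $kn+1$ resets and no equivalence query. It runs the ADS once in the initial state and once after each transition.

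The two bounds are a factor $n$ apart. This could be a weakness of the heuristics, or it could be the unavoidable cost of not knowing the sequence. Hence the question: *how many resets does the mere existence of an ADS save?*

## 1.2 Scope of This Paper

The question is answered up to constant factors for learners that, like the ADT algorithm, pose at most $n$ equivalence queries. The upper bound is deterministic. The lower bound also covers randomized learners, arbitrary hypotheses and unlimited computation.

The upper bound rests on a structural result. For every $L$ there is a fixed family of $(kL)^{\mathcal O(kL)}$ reset-free experiments that divides the states of *every* $n$-state machine with an ADS into classes of size at most $n/L$. The number of experiments is bounded independently of $n$.

In the relevant range of $L$, these experiments have length $n^{\mathcal O(kL)}$. The lower bound shows that the resulting exchange of symbols for resets is optimal.

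## 1.3 Outline

- **Chapter 2** fixes the model and discusses earlier work.
- **Chapter 3** constructs the universal family of experiments.
- **Chapter 4** constructs machines whose distinguishing sequences are short but hard to find.
- **Chapter 5** derives the matching bounds on the number of resets.
- **Chapter 6** summarizes the results and lists open questions.

# 2 Preliminaries and Related Work

This chapter introduces the notation and the earlier ideas on which the constructions draw.

## 2.1 Running Example

Consider a dial with positions $0,\dots,s-1$. The input $r$ silently advances it by one position. The input $b$ reports whether the position is $0$ and then breaks the dial. One experiment can test only one position, so identifying an unknown position takes $s-1$ experiments in the worst case.

Now add an input $c$ that gives the same report but leaves the dial intact unless the position is $0$. Then the single word $(cr)^s$ identifies every position. Chapter 4 hides such an input from the learner. Chapter 3 limits how well it can be hidden.

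## 2.2 Formal Definitions

Mealy machines $\mathcal M=\langle S,s_0,I,O,\delta,\lambda\rangle$ are finite, deterministic and complete, and $k=|I|$. The functions $\delta$ and $\lambda$ are extended to words and sets as usual. Two states are *equivalent* if they give the same output on every word. An equivalence class $K$ is *recurrent* if for every word $v$ there is a word $v'$ with $\delta(K,vv')\subseteq K$. Logarithms have base 2.

**Definition 1 (Experiments).** An *experiment* is a finite decision tree with inputs on its inner nodes and outputs on its edges. Running it from a state yields a *trace* of inputs and outputs, and a final state. An experiment

- *separates* $Y\subseteq S$ if some two states of $Y$ have different traces,
- is an *ADS* if all states have different traces, and
- is *lossless* if no two states have both the same trace and the same final state.

An ADS that is a single word is a *preset* distinguishing sequence. An input is *valid* for $K\subseteq S$ if no two states of $K$ have both the same output and the same successor under it.

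Running lossless experiments one after another gives a lossless experiment, and so does stopping a lossless experiment early. In particular, during a lossless experiment a set of states keeps its size for as long as it has not been separated.

**Definition 2 (Learning model).** The target is a minimal machine with at most $n$ states, where $n\ge4$. The learner knows $n$, $I$ and $O$. As in [Fro19], it may apply a symbol and observe the output, or reset the target. It may also pose an equivalence query, which is answered by success or by a counterexample with its true output. At most $\ell$ symbols may be applied without a reset, where $n\le\ell\le\infty$. Throughout,

$$D=\min\{\log\ell/\log n,\ \log n/\log\log n\}\ \ge 1 .$$

## 2.3 Active Automata Learning

The query model is due to Angluin [Ang87], and discrimination trees to Kearns and Vazirani [KV94]. The bound $\mathcal O(kn^2+n\log m)$ goes back to Rivest and Schapire [RS93]. It is also the bound of $L^\#$ and of its variant with ADSs [VGRW22].

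One result of [RS93] is used below, in the Mealy form of [Fro19, Section 2.3.1 and Theorem 4]. Let each state $q$ of a hypothesis $\mathcal H$ have an access word $[q]$ of length less than $n$, with $\varepsilon$ for the initial state. Let the outputs of $q$ be those of the target after $[q]$. From a counterexample of length $m$, one can then find a state $q$, an input $a$ and a word $v$ such that $v$ separates the target states reached by $[q]a$ and $[\delta_{\mathcal H}(q,a)]$. This takes $\mathcal O(\log m)$ experiments of length at most $n+m$.

For unrestricted targets, lower bounds on the combined number of membership and equivalence queries were proved by Balcázar et al. [BDGW94, BDG97] and improved by Kruger, Garhewal and Vaandrager [KGV23]. Section 5.2 uses a device familiar from such bounds: many transitions lead into states that can be tested only one at a time. The new difficulty is that the target must also contain an experiment that tests all these states at once.

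## 2.4 Adaptive Distinguishing Sequences

Lee and Yannakakis [LY94] compute an ADS of a *known* machine by refining a partition with valid inputs. The levels of Section 3.2 are a variant of their refinement, and the progress argument in Lemma 4 adapts theirs.

Random words were used to learn permutation automata in [RS93]. Turning a hitting-time bound into one word that works for all instances is the method of Aleliunas et al. [AKL+79].

Nested repetition as a substitute for resets appears in Hennie's locating sequences [Hen64] and in the learner of Groz et al. [GSPO15]. Both are given a characterizing set, whereas the experiments below are given nothing about the behavior of the target. Hiding behavior behind a combination lock goes back to Moore [Moo56].

# 3 Universal Experiments

This chapter constructs a small family of experiments that separates every large set of states in every machine with an ADS.

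Fix $k\ge2$ and an integer $2\le L\le n$, and put $\kappa=2k^2L^2$. A set of states is *big* if it has more than $n/L$ elements. A big set has at least two elements, and any family of disjoint big sets has fewer than $L$ members.

The following observation is used repeatedly. In a sequence of successively finer partitions starting with $\{S\}$, the big classes form a tree under inclusion. Classes of different partitions count as different nodes. The leaves are disjoint, so **the tree has fewer than $L$ leaves**.

## 3.1 Lossless Machines

The first step concerns machines in which every input is valid for the whole state set. It will be applied to auxiliary machines whose inputs are entire experiments.

A word $v$ *settles* a set $Y$ if it separates $Y$ or if $\delta(Y,v)$ lies in one recurrent class. Every extension of such a word also settles $Y$.

**Lemma 1 (Universal settling word).** *There is a word $u$ over $\kappa$ letters, of length at most $16n^4L^2\kappa^{3L+1}$, with the following property. In every machine over these letters that has at most $n$ states and whose inputs are all valid for $S$, the word $u$ settles every big set.*

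*Proof.* Fix such a machine and a big set $Y$, and apply independent uniformly random letters.

*Tracking the image of $Y$:* Write $x\sim_g y$ if $x$ and $y$ give the same output on all words of length $g$. The tree of big classes of $\sim_0,\dots,\sim_L$ has fewer than $L$ leaves. Hence there is a $g\in\{1,\dots,L\}$ such that each $\sim_{g-1}$-class contains at most one big $\sim_g$-class.

Let $B$ be a big $\sim_g$-class. Each letter $a$ has constant output on $B$, so it maps $B$ injectively into one $\sim_{g-1}$-class. Let $f(B,a)$ be the big $\sim_g$-class inside that class, if there is one.

Call a set *scattered* if it lies in no single $\sim_g$-class. If $Y'\subseteq B$ is big, then $\delta(Y',a)$ is big, and

$$\delta(Y',a)\text{ is scattered,}\quad\text{or}\quad f(B,a)\text{ is defined and contains }\delta(Y',a).\tag{1}$$

Put $H=n^2L^2\kappa^L$. We claim that, with probability at least $\kappa^{-L}/2$, the image of $Y$ is scattered or lies in a recurrent class at some time within $L+2H$ steps.

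Assume that $Y$ is not already scattered. The graph of $f$ has fewer than $L$ nodes. So some word of length at most $L$ leads from the class of $Y$ either to an undefined value of $f$, or into a closed strongly connected component $\mathcal C$ on which $f$ is total. This word is drawn with probability at least $\kappa^{-L}$. By (1), it remains to treat the case where the image $Y'$ then lies in some $B_0\in\mathcal C$.

*Walking in $\mathcal C$:* For $B\in\mathcal C$, extend the injection $\delta(\cdot,a)|_B$ to a permutation $\pi_{B,a}$ of $S$. Consider the Markov chain on $\mathcal C\times S$ in which the letter $a$ acts by

$$(B,y)\mapsto(f(B,a),\pi_{B,a}(y)).$$

Let $\mu$ be the stationary distribution of the first coordinate. Some node has mass at least $1/L$ and reaches every node in fewer than $L$ steps. Hence $\mu(B)\ge\kappa^{1-L}/L$ for all $B\in\mathcal C$.

Since the $\pi_{B,a}$ are permutations, $\mu(B)/|S|$ is stationary for the whole chain. Every pair is therefore recurrent, with mean return time at most $nL\kappa^{L-1}$. Starting at a pair, the chain uses a prescribed letter at that pair within expected time $nL\kappa^L$. Summing along a shortest path shows that every reachable pair is hit within expected time $H$. There are two cases.

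- For some $y\in Y'$, a pair $(B,y')$ with $y'\notin B$ is reachable from $(B_0,y)$. With probability at least $1/2$, such a pair is hit within $2H$ steps. Up to and including the first hit, the second coordinate is the true image of $y$. By (1), the image of $Y'$ has been scattered by then.
- No such pair is reachable. Then $\delta(Y',v)\subseteq f(B_0,v)$ for all words $v$, so $Y'$ lies in one equivalence class. For $y\in Y'$, the chain from $(B_0,y)$ follows the true run of $y$ and can always return. The class is therefore recurrent.

This proves the claim.

*Amplification:* A scattered set is separated by the next $g$ letters with probability at least $\kappa^{-L}$. Apply this at the first time the image is scattered. It follows that a random block of length $2L+2H\le4H$ settles $Y$ with probability at least $\kappa^{-2L}/2$.

If a block fails, the image of $Y$ is still big. So $4\kappa^{2L+1}n^2$ independent blocks fail with probability at most $e^{-2\kappa n^2}$.

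Outputs may be renamed separately for each letter without affecting the statement. Up to such renaming, there are at most $n\cdot n^{2\kappa n}\cdot2^n<e^{2\kappa n^2}$ pairs of a machine and a set. Some word therefore works for all of them. ∎

Fix this word $u$, and put $\Lambda=n^4(kL)^{15L}$. Since $8L^2\le\kappa\le(kL)^3$, we have $|u|+L+1\le n^4\kappa^{3L+3}\le\Lambda$.

## 3.2 Cells and Guards

Now let $\mathcal M$ be any machine with at most $n$ states that has an ADS, and assume that $S$ is big. An input may be valid only for part of $S$. The idea is to apply it only after checking that the current state lies in that part.

The construction proceeds in levels. Each level has a partition of $S$ into *classes*, and some of its big classes are called *cells*.

**Definition 3 (Guards and tests).** The *check* of a trace applies its inputs in order and stops after the first output that deviates from the trace. It *passes* if there is no deviation. A trace is a *guard* of $K\subseteq S$ if

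1. its check is lossless,
2. its check passes exactly on the states of $K$, and
3. its input word permutes $K$.

Given a guard of $K$, and given $a$ that is either $\varepsilon$ or a valid input for $K$, the *test* $[K,a]$ runs the check and applies $a$ if the check passes.

Every test is lossless on all of $S$. The levels are defined as follows.

- Level $0$ has the single class $S$. It is a cell, and its guard is the empty trace.
- If level $j-1$ has a big class, let $\mathcal M_j$ be the machine on $S$ whose inputs are the tests of all cells of levels less than $j$. The output of a test is its trace. The classes of level $j$ are the equivalence classes of $\mathcal M_j$. The cells are its big recurrent classes, and Lemma 2 supplies their guards.

Each level refines the previous one, because the set of tests only grows.

Lemma 4, applied to the levels below $j$, shows that $\mathcal M_j$ is formed only for $j\le k(L-1)$. It therefore has at most $kL^2(k+1)\le\kappa$ tests. Pad them with copies of $[S,\varepsilon]$ to obtain exactly $\kappa$ inputs. Lemma 1 then applies to $\mathcal M_j$.

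**Lemma 2 (Existence of guards).** *Every cell $K$ of level $j\ge1$ has a guard. It is the trace on $K$ of a word $uv$ of tests of $\mathcal M_j$, where $|v|<L$.*

*Proof.* Each input of $\mathcal M_j$ maps each class injectively into a class. As $K$ is recurrent, all classes reachable from it have size $|K|$, and these maps are bijections between them. There are fewer than $L$ such classes. Let $v$ be the lexicographically first shortest word that leads from the class reached by $u$ back to $K$.

Regard $uv$ as an experiment on $\mathcal M$. All states of $K$ give the same trace, and its input word permutes $K$. The check of this trace is the experiment $uv$ stopped early, so it is lossless.

Let $y\notin K$. If $u$ did not separate $K\cup\{y\}$, then by Lemma 1 it would map these $|K|+1$ states injectively into one class. That class is reachable from $K$ and has only $|K|$ states, a contradiction. So the check fails on $y$. ∎

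Guards can be very long, but small graphs describe them. Call an input *enabled* at a big class $B$ of level $j$ if it is valid for some cell of level less than $j$ that contains $B$.

**Lemma 3 (Graph of a level).** *An input $a$ enabled at a big class $B$ of level $j$ has constant output on $B$ and maps $B$ injectively into a big class of level $j$. Let $G_j$ be the graph on the big classes of level $j$ with these edges. A test of $\mathcal M_j$ started in a big class follows a path of $G_j$. The cells of level $j$ are exactly the nodes in the closed strongly connected components of $G_j$.*

*Proof.* The graph $G_0$ has one node and no edges, so let $j\ge1$.

*Edges:* Let $a$ be valid for a cell $K\supseteq B$ of lower level. Let $t$ be the order of the permutation that the guard of $K$ induces on $K$. From $x\in K$, the word $[K,\varepsilon]^{t-1}[K,a]$ ends with output $\lambda(x,a)$ in state $\delta(x,a)$.

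The states of $B$ are equivalent in $\mathcal M_j$. Hence these outputs agree on $B$, and these successors lie in one class. By validity the successors are distinct, so that class is big.

*Paths:* Whenever a test of a cell of level $i$ applies an input, this input is valid for some cell of level at most $i$ that contains the current state. For the final input of the test, this holds by definition. For the inputs of the check, it follows by induction on $i$ from Lemma 2. Since the levels refine one another, a test of $\mathcal M_j$ started in a big class of level $j$ uses only enabled inputs.

*Cells:* Every edge is realized by a word of tests, and every test follows edges. Reachability between big classes is thus the same in $G_j$ and in $\mathcal M_j$. ∎

## 3.3 Termination

The next lemma is the only place where the ADS is used.

**Lemma 4 (Number of levels).** *If level $j$ has a big class, then $j+1\le k(L-1)$.*

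*Proof.* *Progress:* Let $i\le j$, and take a closed strongly connected component of $G_i$. Its edges are bijections between cells and have constant outputs. Run the ADS on the states of one of these cells.

As long as the ADS applies enabled inputs, the states remain unseparated and their image is a cell of the component. The ADS must separate them, so at some cell $K_i$ it applies an input $a_i$ that is not enabled. This input is valid for $K_i$, because two states would otherwise merge with equal traces.

*Counting:* In the tree of big classes of levels $0,\dots,j$, choose a leaf $Z_i$ below $K_i$. Suppose that $(Z_i,a_i)=(Z_{i'},a_{i'})$ with $i<i'$. Then $K_i\supseteq K_{i'}$, so $a_{i'}$ is enabled at $K_{i'}$, a contradiction. The $j+1$ pairs are thus distinct, and there are at most $k(L-1)$ possible pairs. ∎

Let $d\le k(L-1)$ be the first level without a big class. Let $U_{\mathcal M}$ be the experiment that runs $u$ as a word of tests of $\mathcal M_d$. The image of an unseparated big set is big, so it fits into no class of $\mathcal M_d$. By Lemma 1, **$U_{\mathcal M}$ separates every big set**.

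The tests of $\mathcal M_1$ have depth at most $1$. By Lemma 2 and induction, those of $\mathcal M_j$ have depth at most $\Lambda^{j-1}$. Hence $U_{\mathcal M}$ has depth at most $\Lambda^{kL}$.

## 3.4 Blueprints

The experiment $U_{\mathcal M}$ still depends on $\mathcal M$. This section shows that it does so through only $\mathcal O(kL\log(kL))$ bits, so that all possibilities can be tried.

**Theorem 1 (Universal experiments).** *Let $k\ge2$ and $2\le L\le n$. There is a family $\mathcal U$ of experiments, depending only on $n,L,I$ and $O$, such that*

- *$|\mathcal U|\le(kL+1)^{4kL}$,*
- *every member has depth at most $\big(n^4(kL)^{15L}\big)^{kL}$, and*
- *in every machine with at most $n$ states that has an ADS, every set of more than $n/L$ states is separated by a member of $\mathcal U$.*

*Proof.* *Encoding:* Call an output $o$ *heavy* if $\{x:\lambda(x,a)=o\}$ is big for some input $a$. There are fewer than $kL$ heavy outputs. Give them distinct names in $\{1,\dots,kL\}$.

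List the leaves of the tree of big classes of levels $0,\dots,d-1$ in depth-first order. A *blueprint* of $\mathcal M$ records the number of leaves, their levels, and the levels of the lowest common ancestors of consecutive leaves. This determines the shape of the tree. For each leaf $Z$ and input $a$, the blueprint also records

1. the least level at which $a$ is valid for the ancestor of $Z$, if there is one,
2. the name of the output of $a$ on $Z$, if this output is constant, and
3. a leaf below the deepest node that contains $\delta(Z,a)$.

Here a node counts as its own ancestor. There are at most $2L+3kL\le4kL$ entries, each with at most $kL+1$ values. So there are at most $(kL+1)^{4kL}$ blueprints over all machines and namings.

*Decoding:* Validity is inherited by subsets, so the first entries determine the valid inputs of every node.

Suppose the cells and guards of levels less than $j$ have been reconstructed. Then the enabled inputs at each node $B$ of level $j$ are known. For such an input $a$, take a leaf $Z$ below $B$. The second entry gives the output of the edge. The target of the edge contains $\delta(Z,a)$, so it is the level-$j$ ancestor of the leaf in the third entry.

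This reconstructs $G_j$ and, by Lemma 3, the cells of level $j$. The numbering of the tests was left open in Section 3.2. Fix it by level, first leaf and input, which affects neither classes nor cells, by Lemma 3. The guards of Lemma 2 are then obtained by simulating the tests on $G_j$. So the blueprint determines $U_{\mathcal M}$, with names in place of the outputs in its guards.

*Output names:* Turn each blueprint into an experiment as follows. Number the observed outputs $1,2,\dots$ in order of first appearance in the current run, and compare these numbers with the names in the guards. Let $\mathcal U$ consist of all these experiments.

Let $Y$ be a big set of $\mathcal M$. Consider the common trace of its states under $U_{\mathcal M}$, before the first input that separates them. The image of $Y$ stays big, so every output in this trace is heavy. Choose a naming that numbers these outputs by first appearance. On $Y$, the experiment of the resulting blueprint applies the same inputs as $U_{\mathcal M}$, up to and including the separating one. ∎

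# 4 Hiding a Distinguishing Sequence

This chapter constructs the targets for the lower bound. An ordinary combination lock cannot simply be placed in front of the input $c$ of the running example. Wrong inputs merge the states of such a lock, and a distinguishing sequence must tell these states apart as well. The lock below can be emptied from its far end without losing information.

## 4.1 The Lock

**Definition 4 (Lock).** Let $d,h,s\ge1$. The states of the lock are a sink $\bot$ and the rings

$$C_0=\{0\}\times\mathbb Z_s,\qquad C_i=\{i\}\times\mathbb Z_h\quad(1\le i\le d).$$

Its inputs are $r$, $b$, $c_0$ and $d$ further letters. Its *secret* consists of an ordering $c_1,\dots,c_d$ of these letters and of *gates* $g_1,\dots,g_d\in\{0,\dots,h-1\}$. Put $g_0=0$.

- The input $r$ maps $(i,x)$ to $(i,x+1)$ and fixes $\bot$.
- The input $b$ maps every state to $\bot$. It outputs $1$ at $(0,0)$.
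- For $i<d$, the input $c_i$ maps $(i,g_i)$ to $(i+1,0)$, maps $C_{i+1},\dots,C_d$ to $\bot$, and fixes all other states.
- The input $c_d$ maps $(d,g_d)$ to $\bot$ with output $1$, and fixes all other states.

All other outputs are $0$. A run *opens* the lock if it applies $c_d$ at $(d,g_d)$.

The ring $C_0$ is the dial. A run that has left $C_i$ must avoid $c_i$ from then on, which makes it expensive to try several secrets in one experiment.

**Lemma 5 (Opening probability).** *Fix a state of $C_0$ and a word of length at most $\ell$, and choose the secret uniformly. The run opens the lock with probability at most*

1. *$\ell/(d!\,h^d)$, and*
2. *$2^{d-1}/d!$ if $h=1$, whatever the length of the word.*

*Proof.* The time $t_0$ at which the run enters $C_1$, if it does, is independent of the secret. In an opening run, let $t_i$ be the time at which it leaves $C_i$. For $1\le i\le d$, the time $t_i$ is the last occurrence of $c_i$ up to $t_d$, because a later occurrence would lead to $\bot$.

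*First bound:* Given $t_d$, these last occurrences determine the ordering and all $t_i$. The gate $g_i$ is the number of letters $r$ between $t_{i-1}$ and $t_i$, modulo $h$. So each value of $t_d$ accounts for at most one secret.

*Second bound:* Take the part of the word after $t_0$, cut it at the first $b$ or $c_0$, and delete all letters $r$. Say that a word over $d$ letters *accepts* an ordering $c_1,\dots,c_d$ if there are positions $0=t_0<t_1<\dots<t_d$ such that, for each $i\ge1$,

- $t_i$ is the first occurrence of $c_i$ after $t_{i-1}$, and
- $c_i$ does not occur in $(t_i,t_d]$.

Only accepted orderings are opened. Let $F(d)$ be the largest number of orderings that one word accepts.

Let $\tau$ be the first position by which all $d$ letters have occurred. For an accepted ordering, $t_1\le\tau\le t_d$. Let $A$ be the set of letters in $(\tau,t_d]$, and let $q=|A|$. Since $c_1\notin A$, we have $q\le d-1$.

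The number $q$ determines $A$, which consists of the first $q$ distinct letters after $\tau$. The letters outside $A$ are $c_1,\dots,c_{d-q}$, and $t_1,\dots,t_{d-q}$ are their last occurrences up to $\tau$. So $q$ also determines this part of the ordering and the position $t_{d-q}$.

If $q\ge1$, the rest of the ordering is accepted by the longest factor over $A$ that starts at position $t_{d-q}+1$. Therefore

$$F(d)\le1+\sum_{q=1}^{d-1}F(q),$$

and induction gives $F(d)\le2^{d-1}$. ∎

## 4.2 The Target System

The lock has $d+3$ inputs, whereas the target may have only $k\ge3$. The inputs are therefore encoded using $L$ copies of the lock, which shrinks the dial by a factor $L$. Put

$$L=\left\lceil\frac{d+2}{k-2}\right\rceil,\qquad s=\left\lfloor\frac n{8L}\right\rfloor,\qquad N=n-L(s+dh+1).$$

Assume $dh+1\le s$, so that $N\ge3n/4$.

The inputs of the target are $\nu,r,a_1,\dots,a_{k-2}$. Fix a surjection $\varphi$ from $\mathbb Z_L\times\{a_1,\dots,a_{k-2}\}$ onto the lock inputs other than $r$. It is independent of the secret and satisfies $\varphi(0,a_1)=b$. Extend it by $\varphi(j,r)=r$.

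**Definition 5 (Target system).** The states are $p_0,\dots,p_{N-1}$ and the pairs $\langle q,j\rangle$ of a lock state $q$ and $j\in\mathbb Z_L$. The initial state is $p_0$.

- The input $\nu$ maps $p_i$ to $p_{i+1\bmod N}$ and outputs $1$ exactly if $i=0$. It maps $\langle q,j\rangle$ to $\langle q,j+1\rangle$ and outputs $1$ exactly if $j=0$.
- At $\langle q,j\rangle$, an input $a\ne\nu$ applies $\varphi(j,a)$ to $q$, emits the lock's output, and sets $j$ to $0$.
- At $p_i$, an input $a\ne\nu$ outputs $0$ and leads to $\langle(0,z_{i,a}),0\rangle$.

The $T=(k-1)N$ *dial values* $z_{i,a}\in\mathbb Z_s$ are arbitrary.

**Lemma 6 (Distinguishing sequence of the target).** *For every secret and all dial values, the target is a minimal machine with $n$ states and two outputs. It has a preset distinguishing sequence of length at most $n^2$.*

*Proof.* *The lock:* For $0\le i\le d$, let

$$W_i=c_i\,r^{g_{i+1}}c_{i+1}\cdots r^{g_d}c_d\,r^{f_i},$$

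where $0\le f_i<|C_i|$ makes the total number of letters $r$ congruent to $1$ modulo $|C_i|$.

The word $W_i$ takes $(i,g_i)$ to $\bot$ and emits a single $1$ on the way. Every other state of $C_0\cup\dots\cup C_i$ emits only zeros and is rotated within its ring, by one position in the case of $C_i$. Hence $W_i^{|C_i|}$ empties $C_i$, one state per copy of $W_i$, and permutes each earlier ring. Under

$$W=W_d^{h}\cdots W_1^{h}\,W_0^{s},$$

all ring states therefore emit their $1$ at different times, and $\bot$ emits none.

*The target:* Under $\nu^{2N}$, a state $p_i$ emits exactly two ones, and their positions determine $i$. A state $\langle q,j\rangle$ emits more than two, and their positions determine $j$. So only pairs with equal $j$ remain to be separated.

Next apply $r$, which sets $j$ to $0$ and permutes the lock states. Then apply $W$, writing each letter $\varphi(j,a)\ne r$ as $\nu^ja$. The total length is at most

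$$2N+1+2s\big(2s+(d+1)L\big)\le n^2 .$$

All states are reachable and pairwise inequivalent, so the target is minimal. ∎

# 5 Evaluation

This chapter turns the two constructions into bounds on the number of resets.

## 5.1 Upper Bound

The learner places the family $\mathcal U$ at the top of its adaptive discrimination tree. The *signature* of a word is the tuple of traces obtained by running each member of $\mathcal U$ after that word. Below each observed signature, the learner keeps an ordinary discrimination tree, whose leaves carry the access words of the hypothesis states.

To *sift* a word, the learner computes its signature and descends the corresponding tree. A new signature, or a new output at an inner node, creates a new state with that word as its access word. All answers are cached. The algorithm is as follows.

1. Sift $\varepsilon$.
2. Sift $[q]a$ for every state $q$ and input $a$, including those of newly created states. This defines the transitions and outputs of the hypothesis $\mathcal H$.
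3. Pose an equivalence query, and stop if it succeeds.
4. Obtain $q,a,v$ from the counterexample as in Section 2.3. Add a state with access word $[q]a$, split the leaf of $\delta_{\mathcal H}(q,a)$ by $v$, and return to step 2.

**Theorem 2 (Upper bound on the number of resets).** *Let $k\ge2$, let counterexamples have length at most $m$, and let $\ell\ge n+m$. There is a deterministic learner that identifies every target having an ADS with*

- *at most $n$ equivalence queries, on hypotheses with at most $n$ states, and*
- *$\mathcal O\big(kn^2/(1+D/k)+n\log m\big)$ resets.*

*Proof.* Put $L=\lfloor D/(8k)\rfloor$. If $L\ge2$, take $\mathcal U$ from Theorem 1. Otherwise set $L=1$, and let $\mathcal U$ contain only the empty experiment. In both cases $L=\Theta(1+D/k)$, and at most $n/L$ target states share a signature.

*Equivalence queries:* Any two access words are separated by their signatures or by an inner node, so they reach different target states. Each counterexample adds an access word. Hence one of the first $n$ queries succeeds.

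*Reset queries:* For $L\ge2$ we have $kL+1\le\log n$, and so

$$|\mathcal U|\le(kL+1)^{4kL}\le(\log n)^{D/2}\le\sqrt n .$$

The tree below a signature has at most $n/L$ leaves. Every inner node has at least two children, so there are fewer than $n/L$ inner nodes. At most $kn+1$ words are ever sifted, and each is run at most once with each experiment. The number of resets is thus at most

$$(kn+1)\big(\sqrt n+n/L\big)+\mathcal O(n\log m)=\mathcal O(kn^2/L+n\log m).$$

*Length of the experiments:* The access words are prefix-closed, so sifted words have length at most $n$. Discriminators and counterexample analysis need at most $n+m$ symbols per experiment.

For $L\ge2$ we have $(kL)^{15L}\le(kL+1)^{8kL}\le n$. A member of $\mathcal U$ thus has depth at most $n^{5kL}\le n^{5D/8}$. Since $D\ge32$ in this case, $n+n^{5D/8}\le n^D\le\ell$. ∎

## 5.2 Lower Bound

**Theorem 3 (Lower bound on the number of resets).** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $3\le k\le n$ and $n\le\ell\le\infty$. Consider a randomized learner that uses*

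- *at most $(k-1)n/2$ equivalence queries, on arbitrary hypotheses, and*
- *at most $c\,kn^2/(1+D/k)$ resets.*

*Then there are a target and a teacher on which the learner succeeds with probability at most $1/5$. The target has $n$ states, $k$ inputs, two outputs and a preset distinguishing sequence of length at most $n^2$. On hypotheses with at most $n$ states, the teacher's counterexamples are shorter than $2n$.*

*Proof.* *Parameters:* If $D=\log n/\log\log n$, take $h=1$ and $d=\lceil4D\rceil$. Then $2^{d-1}/d!=n^{-4+o(1)}$.

Otherwise $\ell=n^D$. Take $h=\lceil\sqrt n\,\rceil$ and $d=\lceil2D\rceil+8$, so that $\ell/h^d\le n^{-4}$.

In both cases, for large $n$, Lemma 5 bounds the opening probability by $1/(10n^3)$. Also $d\le11D$, so the parameters of Section 4.2 satisfy $L\le1+39D/k$ and, for large $n$, $dh+1\le s$. Hence

$$Ts=\Omega\big(kn^2/(1+D/k)\big).$$

It therefore suffices to treat a learner limited to $R\le Ts/400$ resets and $E\le(k-1)n/2\le2T/3$ equivalence queries. Choose the secret and the dial values independently and uniformly.

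*The teacher:* The *probes* of a pair $(i,a)$ are the words $\nu^i\,a\,r^y\,a_1$ with $0\le y<s$. They have length at most $n$, and their outputs do not depend on the secret. The last output of a probe is $1$ exactly if $z_{i,a}+y\equiv0\pmod s$.

The teacher goes through the pairs and their probes in a fixed order, and returns the first probe on which the hypothesis is wrong. If there is none, we say that the learner has *won*. The teacher then returns a shortest counterexample, or success. For hypotheses with at most $n$ states, a shortest counterexample has length less than $2n$ [Moo56].

Treat the learner's final output as one further equivalence query. A successful learner must win, so it suffices to bound the probability of winning. The game is stopped at the first win or when a budget is exceeded.

*Muting the lock:* In the *muted* game, the opening transition outputs $0$. All lock states outside $C_0$ are then equivalent, so the whole muted game is independent of the secret.

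Fix the dial values and the learner's coins. Each of the at most $R+1\le n^3$ experiments of the muted game that enters the lock applies a fixed word of length at most $\ell$ to a fixed state of $C_0$. The probability that any of them opens the lock is at most $1/10$. If none does, the real game and the muted game coincide.

It remains to show that the muted game is won with probability at most $1/10$.

*Reduction to guessing:* We simulate the muted game with two operations on the dial values. A *guess* asks whether $z_{i,a}$ equals a given value. A *disclosure* reveals $z_{i,a}$. Guesses whose answer is already known are skipped.

An experiment needs at most one guess. Suppose it leaves $p_i$ by the input $a\neq\nu$. The only output that can depend on a dial value is that of the first lock input $b$. If $y$ rotations precede it, this output is $0$ unless $z_{i,a}\equiv-y$. If that guess is correct, the entire run is known.

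An equivalence query is simulated by going through the pairs in the teacher's order:

1. If $z_{i,a}$ is unknown and the hypothesis answers its probes as some value $y$ would, guess $y$.
2. If $z_{i,a}$ is still unknown, have it disclosed. In this case the hypothesis is wrong on a probe of $(i,a)$.
3. If the hypothesis is wrong on a probe of $(i,a)$, return the first such probe and stop.

Each query causes at most one failed guess and at most one disclosure, and a winning query causes neither. After a win, all $T$ values are known. So in a winning run at least $T-E\ge T/3$ values are found by guessing, with at most $R+1+E$ failed guesses in total.

*Cost of guessing:* The dial values can be generated during the game. For each pair, draw an independent uniform $\rho\in\{1,\dots,s\}$ and declare its $\rho$-th distinct guess correct. Answer a disclosure uniformly among the values not yet excluded. This yields the same distribution of games.

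The expected number of pairs with $\rho\le s/60$ is at most $T/60$. By Markov's inequality, with probability at least $9/10$ there are fewer than $T/6$ of them. In that event, and for large $n$, finding $T/3$ values by guessing requires more than

$$\frac T6\left(\frac s{60}-1\right)\ >\ \frac{Ts}{400}+1+\frac{2T}3\ \ge\ R+1+E$$

failed guesses, so the learner does not win.

The real game is thus won with probability at most $1/5$ on average over the targets, and hence for some fixed target. Lemma 6 gives the stated properties of that target. ∎

## 5.3 Summary

For $k\ge3$, Theorem 3 covers the $n$ equivalence queries used in Theorem 2. For $m\le2^{\sqrt n}$, the term $n\log m$ is of lower order. The two bounds therefore match.

**Theorem 4 (Reset complexity with an unknown ADS).** *Let $n$ be large, $3\le k\le n$, $2n\le m\le2^{\sqrt n}$ and $n+m\le\ell\le\infty$. Consider learners that pose at most $n$ equivalence queries on hypotheses with at most $n$ states, and that receive counterexamples of length at most $m$. The optimal worst-case number of resets on targets that have an ADS is*

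$$\Theta\left(\frac{kn^2}{1+D/k}\right).$$

*This holds both for deterministic learners and for randomized learners with success probability at least $1/2$.*

| Knowledge about the target | Symbols between resets | Resets |
|---|---|---|
| An ADS is given | $n$ plus its depth | at most $kn+1$ |
| An ADS exists | polynomial in $n$ | $\Theta(kn^2)$ |
| An ADS exists | $n^D$ with $k\le D\le\log n/\log\log n$ | $\Theta(k^2n^2/D)$ |
| An ADS exists | unlimited | $\Theta\big(kn^2\min\{1,\ k\log\log n/\log n\}\big)$ |

# 6 Summary and Future Work

## 6.1 Summary

The term $kn^2$ in the analysis of the ADT algorithm is not a weakness of its heuristics. With $n$ equivalence queries and polynomially many symbols, no learner avoids it, even on targets with a short preset distinguishing sequence.

The existence of an ADS nevertheless constrains a machine in a way that a learner can use without knowing the sequence. Saving a large factor $L$ in resets requires, and is achieved by, experiments of length $n^{\Theta(kL)}$. This exchange ends when $kL$ reaches the order $\log n/\log\log n$. The upper bound is asymptotic and is not proposed as a practical algorithm.

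## 6.2 Future Work

The lower bound needs three inputs, so the case $k=2$ remains open. It also leaves open the reset complexity of targets with an ADS when many more than $kn$ equivalence queries are allowed.

The experiments of Theorem 1 are adaptive, because each check stops at its first unexpected output. It would be interesting to know whether a family of preset words of the same size and length exists.
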